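\documentclass[10pt,final,conference,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\CN}{\mathcal{CN}}

\begin{document}
\title{\LARGE Capacity Scaling of One-Hop Device-to-Device Networks with Whole-File Caching and Fast Fading Unknown at the Transmitters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how much traffic $n$ devices can exchange in one hop when each caches $M$ whole files out of $m$. The known scaling laws for this problem assume that interference is avoided or treated as noise. We prove an information-theoretic upper bound for a Gaussian network with peak-limited inputs and i.i.d.\ Rayleigh fading known only to the receivers. It covers every popularity distribution and every request-independent process of path gains with finite mean signal-to-noise ratio (SNR). The encoders are arbitrary when $M=1$. When $M>1$, a single transmitted symbol may not mix different files.

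Suppose that requests are Zipf with exponent $\gamma<1$, that $n\ge 32m/(1-\gamma)$, and that the mean SNR may grow polynomially in $m$. Then the largest sum capacity of such a network is $n(M/m)^{\min\{1/3,\,(1-\gamma)/(2-\gamma)\}}$, up to a factor $O(\log^4m)$. There is therefore a threshold at $\gamma=1/2$. Above it, distributed caching and simple scheduling in a static random network attain the best exponent of any code in any environment. Below it, a mobile network with a finite radio range does polynomially better by letting transmissions collide and resolving the collisions later.
\end{abstract}

\section{Introduction}

A large share of wireless traffic consists of repeated requests for the same videos. Golrezaei, Dimakis and Molisch \cite{GDM} studied an architecture in which phones store popular videos and hand them to each other over single device-to-device (D2D) hops. A longer collaboration distance makes a requested file easier to find, but leaves room for fewer simultaneous links. For $n$ users, $m$ files, one file per cache and Zipf requests with exponent $\gamma<1$, they showed that the expected number of interference-free links is $O(n/m^{\eta})$, where
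\begin{equation}\label{eta}
\eta=\frac{1-\gamma}{2-\gamma}.
\end{equation}
They also showed that independent random caching comes arbitrarily close to this exponent.

Ji, Caire and Molisch \cite{JCM} obtained the exponent exactly, as one end of a throughput-outage tradeoff. Lee, Molisch and Ji \cite{LMJ} found the scaling $n(M/m)^{\eta}$, for caches of $M$ files, in a physical model with power control. These results all prescribe what a receiver does with interference: it either loses the packet or treats the interference as noise. They do not say whether the conflict between distance and interference limits the network itself. A receiver could decode interference, and the holders of a file could encode it jointly over many slots. Shadowing or mobility might also create opportunities that a fixed geometric graph lacks.

This paper addresses that question when the transmitters know the path gains but not the fast Rayleigh fading. We keep the architecture of \cite{GDM}, with whole files in the caches and no relaying. We allow all peak-limited codes, except that for $M>1$ one symbol may not mix different files. We prove an upper bound for arbitrary path gains and popularities. For $n$ large enough, we match it in a planar network up to a factor polylogarithmic in $m$. For Zipf requests and SNR polynomial in $m$, the best exponent over all environments is
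\[
\min\{\eta,\,1/3\}.
\]
For $1/2\le\gamma<1$ the exponent of \cite{GDM} is thus a Shannon limit. It is the capacity exponent of the static random network, and no other placement, shadowing or mobility improves it. For $\gamma<1/2$ it is not a limit: a mobile network with a finite radio range attains $1/3$. We do not determine the exponent of static networks in this second range.

Earlier information-theoretic results concern other settings. Coded D2D caching is analyzed in \cite{JCM2} under the protocol model and with split files. The scaling laws of \cite{LLC} allow relaying and assume a particular geometry. Our channel is closest to that of Naderializadeh and Avestimehr \cite{NA}, who bound the degrees of freedom of fast-fading interference networks with a given topology. Aligned image sets \cite{DJ} give degrees-of-freedom bounds under weaker forms of channel uncertainty, and \cite{CWJ} advocates maximizing over networks as we do. Bounds of that kind neglect an additive term per user that is sublogarithmic in the SNR. Our rates per user vanish polynomially in $m/M$, so such terms would swamp them. The main technical step here is a converse whose loss is multiplicative, apart from a polynomially small remainder.

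Several ingredients come from elsewhere. Resolving collisions by later transmissions is the idea behind \cite{MAT,VMA} and, for varying connectivity, \cite{SGJ}. Our scheme does it with the short-range encounters of Grossglauser and Tse \cite{GT}. The converse uses a telescoping sum in the manner of Csisz\'ar and K\"orner \cite{CK}, and a quantizer modeled on the density-restoring partitions of \cite{GPW}. Its last step compares the number of network configurations with the number of request patterns, as in lower bounds for switching networks \cite{BH}, through a sum of the type introduced by Shtarkov \cite{Sh}.

Section~\ref{sec:model} defines the network and its capacity. Section~\ref{sec:analysis} states the theorems, and Section~\ref{sec:discussion} discusses their assumptions and what remains open. The proofs are in the appendices.

\section{Model and Setup}\label{sec:model}

There are $n$ users and $m\ge2$ files $W_1,\dots,W_m$, which are independent finite strings of uniform bits. User $r$ requests file $d_r$. The requests are i.i.d.\ with probabilities $f_1\ge\dots\ge f_m$. They are Zipf with exponent $\gamma$ if $f_j$ is proportional to $j^{-\gamma}$. User $s$ caches a set $\cC_s$ of at most $M$ whole files, where $1\le M\le m$. As in \cite{JCM}, users who request the same file want disjoint segments of it. As in \cite{GDM}, a user who finds its request in its own cache generates no D2D traffic, and the base station serves the remaining demand on a separate band.

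In slot $t$, user $r$ receives
\begin{equation}\label{channel}
Y_r(t)=\sum_{s}\sqrt{g_{rs}(t)}\,\xi_{rs}(t)X_s(t)+Z_r(t),
\end{equation}
where $|X_s(t)|\le1$ and $g_{rr}(t)=0$. The fading coefficients $\xi_{rs}(t)$ and the noise samples $Z_r(t)$ are i.i.d.\ $\CN(0,1)$ and independent of everything else. Only the decoders know the fading. The \emph{path gains} $g_{rs}(t)\ge0$ form an arbitrary random process that everyone knows in advance. We assume only a bound $\rho\ge1$ on the mean SNR:
\begin{equation}\label{snr}
\E\sum_s g_{rs}(t)\le\rho\qquad\text{for all $r$ and $t$}.
\end{equation}

The \emph{state} consists of the path gains, the caches, the requests and any public coin tosses. It is independent of the contents of the files, and the requests are independent of its other parts. The caches may be chosen centrally and may depend on the gains. We call a caching policy \emph{distributed} if the caches are i.i.d.\ and independent of the gains.

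For each state, a \emph{scheme} of length $T$ specifies the following.
\begin{itemize}
\item The size $B_r$, in nats, of the segment delivered to user $r$, with $B_r=0$ if $d_r\in\cC_r$. Files are as long as needed.
\item For each $s$ and $t$, a file $j\in\cC_s$ and an arbitrary function that maps $W_j$ to $X_s(t)$. Users with empty caches are silent.
\item A decoder for each user, which sees that user's outputs, fading coefficients and cache.
\end{itemize}
For $M=1$ the second item allows every encoder that does not relay. For $M>1$ a user may change files from symbol to symbol. The scheme has error $\varepsilon$ if, in every state, each user decodes its segment with probability at least $1-\varepsilon$. Its throughput is $\E\sum_rB_r/T$. The \emph{capacity} $C$ is the supremum of the limiting throughput as $T\to\infty$ and $\varepsilon\to0$, over all schemes and caching policies. It takes the place of the expected number of active links in \cite{GDM}.

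Our schemes operate in two planar networks. In each slot the users occupy i.i.d.\ uniform positions in a square of area $n$. In the \emph{static network} they never move. In a \emph{mobile network} the vector of positions is a stationary ergodic process; for example, it may be redrawn in every slot. Given a path loss exponent $\alpha>2$ and a collaboration distance $D$, users at distance $x$ have gain
\begin{equation}\label{pathloss}
g(x)=\Big(\frac{1+D}{1+x}\Big)^{\alpha}\,\mathbf 1\{x\le D\}.
\end{equation}
The cutoff is the assumption of \cite{GDM} that users out of range neither hear nor disturb each other. With or without it, (\ref{snr}) holds with $\rho=O((1+D)^\alpha)$.

We write $c$ for positive constants that may change from line to line. They depend at most on $\alpha$, $\gamma$ and the parameter $\delta$ of Theorem~\ref{thm4}. Logarithms are natural unless marked otherwise.

\section{Analysis}\label{sec:analysis}

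\subsection{Finding the capacity scaling}

For $1\le J\le m$, define
\begin{equation}\label{Phi}
\Phi_J=\min\big\{Jf_J,\ (MJf_J^2)^{1/3}\big\},\qquad\Phi=\max_J\Phi_J .
\end{equation}
An informal calculation explains this quantity. Suppose that the network serves only the $J$ most popular files. It admits a fraction $\mu\approx Jf_J$ of the users, and one user in $K\approx J/M$ holds any given file. For an admitted user to have a holder in range during a fraction $R\le1$ of the time, the range must cover $RK$ users. About $\mu KR^2$ transmissions then collide at each active receiver.

Avoiding interference requires $\mu KR^2=O(1)$. However, a receiver can use its idle time to learn the symbols that collided with its own. It is active for a fraction $R$ of the time, so this requires only $\mu KR^3=O(1)$. The largest value of $\mu R$ under the weaker constraint is of order $\Phi_J$. The first theorem says that no scheme does much better.

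\begin{theorem}\label{thm1}
In the model of Section~\ref{sec:model}, the following hold for every popularity distribution.
\begin{itemize}
\item[i)] \textbf{Upper bound:} For all path gains satisfying (\ref{snr}),
\[
C\le c\,n\,\Phi\log^4(\rho m),
\]
where $c$ is an absolute constant.
\item[ii)] \textbf{Achievability:} Let $nf_J\ge32$. There are a distance $D\le\sqrt{2J}$ and a distributed caching policy with which every mobile network achieves throughput $c\,n\,\Phi_J$. If also $J^2f_J\le M$, the static network achieves it too, with or without the cutoff, while treating interference as noise.
\end{itemize}
\end{theorem}

Appendix~\ref{app1} contains the proof. The networks in the second part have $\log(\rho m)=O(\log m)$. Hence, once $nf_J\ge32$ for a maximizing $J$, the two parts differ by a factor $O(\log^4m)$ that does not depend on $n$.

For Zipf requests, the second term in (\ref{Phi}) is proportional to $J^{(1-2\gamma)/3}$. The sign of this exponent divides the low reuse region $\gamma<1$ of \cite{GDM} in two.

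\begin{theorem}\label{thm2}
In the same model, let the requests be Zipf with $1/2\le\gamma<1$.
\begin{itemize}
\item[i)] \textbf{Upper bound:} For all path gains satisfying (\ref{snr}),
$C\le c\,n(M/m)^{\eta}\log^4(\rho m)$.
\item[ii)] \textbf{Achievability:} If $n\ge32m/(1-\gamma)$, then for some $D\le\sqrt{2m}$ the static network, with or without the cutoff, achieves $c\,n(M/m)^{\eta}$. It does so with distributed caching and with interference treated as noise.
\end{itemize}
\end{theorem}

The second part is a fading version of the achievability results in \cite{GDM,JCM,LMJ}. The new content is the first part. In this range the best scheme keeps a small set of users busy almost all the time, so they have no idle time in which to resolve many collisions.

\begin{theorem}\label{thm3}
In the same model, let the requests be Zipf with $0\le\gamma<1/2$.
\begin{itemize}
\item[i)] \textbf{Upper bound:} For all path gains satisfying (\ref{snr}),
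$C\le c\,n(M/m)^{1/3}\log^4(\rho m)$.
\item[ii)] \textbf{Achievability:} If $n\ge32m/(1-\gamma)$, then for some $D\le\sqrt{2m}$ every mobile network achieves $c\,n(M/m)^{1/3}$ with distributed caching.
\end{itemize}
\end{theorem}

Each slot of a mobile network is a random geometric graph. For $M=1$, Theorem~2 of \cite{GDM} therefore limits it to $O(n/m^\eta)$ interference-free links per slot on average. Since $\eta>1/3$ here, coding gains a power of $m$. With uniform requests the throughput rises from $n/m^{1/2}$ to $n/m^{1/3}$.

Sum throughput can be large while most users receive nothing, as \cite{JCM} points out. If a constant fraction of them must be served, the exponent is $1/3$ on both sides of the threshold.

\begin{theorem}\label{thm4}
In the same model, let the requests be Zipf with $0\le\gamma<1$.
\begin{itemize}
\item[i)] \textbf{Upper bound:} Fix $\delta\in(0,1]$ and path gains satisfying (\ref{snr}). If a scheme with $T\ge m$ and $\varepsilon\le1/2$ gives rate at least $R$ to at least $\delta n$ users on average, then $R\le c\,(M/m)^{1/3}\log^3(\rho m)$.
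\item[ii)] \textbf{Achievability:} If $n\ge32m/(1-\gamma)$, then for some $D\le\sqrt{2m}$ every mobile network can give rate $c\,(M/m)^{1/3}$ to $cn$ users on average, with distributed caching.
\end{itemize}
\end{theorem}

Theorems~\ref{thm2} to \ref{thm4} are proved in Appendices~\ref{app2} and \ref{app3}.

\section{Discussion and Conclusions}\label{sec:discussion}

Scaling laws derived from the protocol model of Gupta and Kumar \cite{GK} can reflect the receiver model as much as the network. For one-hop caching with fast fading, which of the two they reflect depends on the popularity distribution. When $1/2\le\gamma<1$, the exponent of \cite{GDM} survives interference decoding, cooperation among holders, central placement and mobility. When $\gamma<1/2$, mobility and coding together improve it.

The upper bound does not use distances at all. It rests on two facts. A receiver can learn only a limited amount about its interference per slot. In addition, the network has too few configurations to match a typical list of requests.

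The assumptions matter. If the transmitters knew the fading, ergodic alignment \cite{NGJV} would give each link a rate independent of the number of interferers. If relaying were allowed, mobility could sustain a constant rate per user \cite{GT}. Our mobile scheme shares the long delay of \cite{GT}, since a given pair of users meets in only a fraction of order $1/n$ of the slots. It also relies on the cutoff in (\ref{pathloss}).

Some questions remain open. For the static network with $\gamma<1/2$ we know only that the exponent lies between $1/3$ and $\eta$. For $\gamma\ge1$ the logarithmic factor makes our upper bound uninformative. The converse does not cover longer coherence times, split files, or symbols that mix several files.

\appendices

\section{Proof of Theorem 1}\label{app1}

For the first part, we turn an arbitrary code into one random configuration of powers and noise levels per slot. In these configurations, a user with a high rate often hears its requested file above its noise level, and every user hears few files on average. A counting argument then shows that no configuration suits many random requests. For the second part, we let the links in a cluster collide and count the colliding symbols. Two lemmas are deferred to Appendix~\ref{app4}.

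\subsection{Ports and configurations}

Let $P$ be the least power of two with $P\ge4\rho m^2$. Put $\lambda=\log P$ and $\Sigma=\{1,2,4,\dots,P\}$. Consider a scheme with $T\ge m$ and $\varepsilon\le1/2$. The state is held fixed until Subsection~\ref{combine}.

A \emph{port} is a pair $a=(s,j)$ with $j\in\cC_s$. There are at most $nM$ ports. Let $\cA_j$ be the set of ports of file $j$, and let $\cR_j=\{r:d_r=j\notin\cC_r\}$. Put $X_a(t)=X_s(t)$ if $s$ uses file $j$ in slot $t$, and $X_a(t)=0$ otherwise. Then $X_a(t)$ is a function of $W_j$. By giving the unused ports dummy coefficients, we may suppose that all ports fade independently.

Let $G_r(t)=\sum_sg_{rs}(t)$. For $a=(s,j)$, set $g_{ra}(t)=0$ if $j\in\cC_r$ or $G_r(t)>P$, and $g_{ra}(t)=g_{rs}(t)$ otherwise. These gains do not depend on the requests. Let $I_r$ be the mutual information, given the fading, between the segment of $r$ and its outputs under the gains $g_{ra}$. A user can subtract the signals of the files it caches, and a slot with $G_r(t)>P$ adds at most $\log(1+G_r(t))$ nats. Fano's inequality therefore gives
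\begin{equation}\label{fano}
\frac{B_r}{2}\le I_r+\log2+\sum_{t:\,G_r(t)>P}\log(1+G_r(t)).
\end{equation}

We drop the slot index when it is clear. Let $x_a$ be $X_a$ rounded to the nearest point of the square grid of spacing $1/P$ in $\mathbb C$. Each user uses at most one port per slot, so
\begin{equation}\label{round}
\sum_ag_{ra}|X_a|^2\le P,\qquad\sum_ag_{ra}|X_a-x_a|^2\le\frac1P .
\end{equation}

A \emph{configuration} gives each user a level $\tau_r\in\Sigma$. It also gives each port a power $\Pi_a$, which is zero or a power of two in $[P^{-2},P^2]$. Define
\begin{equation}\label{z}
z_r(j,\sigma)=\min\Big\{1,\ \frac1{\sigma^2}\sum_{a\in\cA_j}g_{ra}\Pi_a\Big\}.
\end{equation}
The \emph{load} of user $r$ is $N_r=\sum_jz_r(j,\tau_r)$. We will construct a random configuration for every slot $t$ such that, for each file $j$ and each $r\in\cR_j$,
\begin{align}
\sum_{r'\in\cR_j}I_{r'}&\le c\lambda^{3/2}\sum_t\sum_{r'\in\cR_j}\E z_{r't}(j,\tau_{r't})\nonumber\\
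&\quad+c\lambda^{3/2}T\,\frac{|\cR_j|+|\cA_j|}{P},\label{signal}\\
\sum_t\E N_{rt}&\le c\lambda^2T.\label{load}
\end{align}

\subsection{The test system of a file}

Fix a file $j$. For each $r\in\cR_j$, take a separate independent copy $W^{(r)}$ of all files other than $W_j$. A \emph{step} is a pair $i=(t,r)$ with $r\in\cR_j$. Steps are ordered first by $t$ and then by $r$. Define the vectors
\[
S_i=\big(\sqrt{g_{ra}}\,X_a\big)_{a\in\cA_j},\qquad
Q_i=\big(\sqrt{g_{ra}}\,X_a\big)_{a\notin\cA_j},
\]
where $S_i$ is computed from $W_j$ and $Q_i$ from $W^{(r)}$. With fresh i.i.d.\ $\CN(0,1)$ fading vectors $\xi_i,\zeta_i$ and noise $Z_i$, let
\[
V_i=\zeta_i^{\mathsf T}Q_i+Z_i,\qquad Y_i=\xi_i^{\mathsf T}S_i+V_i .
\]
Each user separately sees the channel that defines $I_r$. The segments are independent parts of $W_j$, so
\begin{equation}\label{joint}
\sum_{r\in\cR_j}I_r\le I(W_j;Y|\xi,\zeta)=h(Y|\xi,\zeta)-h(V|\xi,\zeta).
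\end{equation}

\subsection{Records}

We define discrete \emph{records} $U_1,\dots,U_T$ inductively. Each is generated from $W_j$, the earlier records and fresh randomness. Thus $(W_j,U)$ is independent of the copies, the fading and the noise of the test system.

Suppose that $U_{<t}$ has been defined. For a step $i=(t,r)$, let
\[
\cF_i=\big(U_{<t},\ Y_{<i},\ V_{>i},\ (\xi_{i'},\zeta_{i'})_{i'\ne i}\big).
\]
The triple $(\xi_i,\zeta_i,Z_i)$ is independent of $(\cF_i,S_i,Q_i)$. Take the quantizer that Lemma~\ref{lem1} assigns to the conditional law of $Q_i$ given $\cF_i$. Apply it to $Q_i$ and call the result $(\hat Q_i,\sigma_i)$. Now generate $U_t$ as follows.

\begin{enumerate}
\item Draw $\bar\sigma=(\bar\sigma_r)_{r\in\cR_j}$ afresh from the conditional law of $(\sigma_{(t,r)})_{r\in\cR_j}$ given $(W_j,U_{<t})$.
\item Draw $(W',\sigma')$ afresh from the conditional law of $(W_j,\bar\sigma)$ given $U_{<t}$. For $a\in\cA_j$, let $x_a$ and $x_a'$ be the rounded symbols of slot $t$ under $W_j$ and $W'$. Put $\Delta_a=|x_a-x'_a|^2$ and $\tau_r=\min\{\bar\sigma_r,\sigma'_r\}$.
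\item For $r\in\cR_j$ and $a\in\cA_j$, put
\[
\theta_{ra}=\frac{g_{ra}\Delta_a}{\max\{\tau_r^2,\sum_{b\in\cA_j}g_{rb}\Delta_b\}}
\]
and $\theta_r=\sum_a\theta_{ra}\le1$. Let $q_a$ be $\min\{1,\,1/P+\sum_r\theta_{ra}\}$ rounded up to a power of two.
\item \emph{Mark} each $a\in\cA_j$ independently with probability $q_a$. The record $U_t$ lists the marked ports together with their triples $(x_a,x'_a,q_a)$.
\end{enumerate}

Given $U_{<t}$, the pairs $(W_j,\bar\sigma)$ and $(W',\sigma')$ are i.i.d. This yields the following symmetry.

\smallskip
\noindent(S) \emph{The conditional law of $U_t$ given $U_{<t}$ is unchanged when all $x_a$ are exchanged with the corresponding $x'_a$.}
\smallskip

For a marked port with $\Delta_a>0$, let $\Pi_a$ be $\Delta_a/q_a$ rounded down to a power of two. For other ports let $\Pi_a=0$. The nonzero powers lie in $[P^{-2},P^2]$, because $P^{-2}\le\Delta_a\le7$ and $1/P\le q_a\le1$. We run this construction independently for all files, and give level $1$ to users whose request is in their own cache. This defines the random configuration of each slot.

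\subsection{Rates versus configurations}

We prove (\ref{signal}). Start from the collection $V$ and replace $V_i$ by $Y_i$, one step at a time. After the last step of slot $t$, append $U_t$. Follow the joint entropy given the fading, taken with respect to Lebesgue measure for the outputs and counting measure for the records. Appending $U_t$ raises it by at most $H(U_t)$, and its final value is at least $h(Y|\xi,\zeta)$. Hence (\ref{joint}) is at most
\begin{equation}\label{telescope}
\sum_i\big[h(Y_i|\cF_i,\xi_i,\zeta_i)-h(V_i|\cF_i,\xi_i,\zeta_i)\big]+\sum_tH(U_t).
\end{equation}

Condition on $\cF_i$, where $i=(t,r)$. For a constant vector $S'$ with $\|S'\|^2\le P$, subtracting $\xi_i^{\mathsf T}S'$ from $Y_i$ does not change its conditional entropy. We may therefore apply Lemma~\ref{lem1} to $S_i-S'$. Average the resulting bound over $S'$, drawn from the law of $S_i$ given $U_{<t}$, and then over $\cF_i$. The $i$th bracket is at most
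\[
c\lambda^{3/2}\Big(\E\min\Big\{1,\frac{\|S_i-S'\|^2}{\sigma_i^2}\Big\}+\frac1P\Big).
\]
By items 1 and 2, the expectation is unchanged if we replace $\sigma_i$ by $\bar\sigma_r$ and compute $S'$ from $W'$. Then (\ref{round}) gives $\|S_i-S'\|^2\le2\sum_ag_{ra}\Delta_a+8/P$. Since $1\le\tau_r\le\bar\sigma_r$, the bracket is at most $c\lambda^{3/2}(\E\theta_r+1/P)$.

Port $a$ is marked with probability $\E q_a\ge1/P$, and its triple takes $P^{O(1)}$ values. Its entry in the record thus has entropy at most $c\lambda\E q_a$. Summing over the ports,
\[
H(U_t)\le c\lambda\Big(\sum_{r\in\cR_j}\E\theta_r+\frac{|\cA_j|}P\Big).
\]

Finally, $\theta_{ra}/q_a\le1$, and so
\begin{align*}
2z_r(j,\tau_r)&\ge\min\Big\{1,\sum_{a\text{ marked}}\frac{\theta_{ra}}{q_a}\Big\}\\
&\ge1-\prod_{a\text{ marked}}\Big(1-\frac{\theta_{ra}}{q_a}\Big).
\end{align*}
Averaged over the marks, the last line equals $1-\prod_a(1-\theta_{ra})$, which is at least $1-e^{-\theta_r}\ge\theta_r/2$. Thus $\E\theta_r\le4\E z_r(j,\tau_r)$, and (\ref{signal}) follows.

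\subsection{Bounding the load}

We prove (\ref{load}). The estimate $\hat Q_i$ is close to the interfering symbols. By (S), being close to a marked symbol but not to its replica costs information, and the estimate contains little information.

Fix $r\in\cR_j$. Write $(\hat Q_t,\sigma_t)$ for the quantizer output at step $(t,r)$, and let $\Gamma=(\hat Q_t,\sigma_t)_{t\le T}$. Let $V^{(r)}=(V_{(t,r)})_{t\le T}$. Let $O$ consist of $W_j$, its records, all the fading, and the copies and noise of the other users in the test system. Then $O$ is independent of $W^{(r)}$ and of the noise of $r$. Also, $(O,V^{(r)})$ determines every $\cF_{(t,r)}$. By Lemma~\ref{lem1},
\begin{align}
I(W^{(r)};\Gamma)&\le I(W^{(r)};V^{(r)}|O)+\sum_tH(\hat Q_t,\sigma_t|\cF_{(t,r)})\nonumber\\
&\le T\log(1+P)+c\lambda^2T\le c\lambda^2T.\label{budget}
\end{align}

For each file $l\ne j$, run the record process of $l$ on its copy in $W^{(r)}$, using fresh randomness. Let $\tilde U$ be the collection of these records. Data processing gives $I(\tilde U;\Gamma)\le c\lambda^2T$. Until the last paragraph of this subsection, all marks and powers refer to $\tilde U$. Define
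\[
\kappa_{lt}=\min\Big\{1,\sum_{a\in\cA_l\text{ marked}}\frac{|\sqrt{g_{ra}}\,x_a-\hat Q_{t,a}|^2}{q_a\sigma_t^2}\Big\},
\]
and define $\kappa'_{lt}$ in the same way with $x'_a$ in place of $x_a$. Both are functions of $(\tilde U,\Gamma)$. The triangle inequality gives
\begin{equation}\label{tri}
z_{rt}(l,\sigma_t)\le2\kappa_{lt}+2\kappa'_{lt}.
\end{equation}
The coins that decide the marks are independent of $\Gamma$, so averaging over them removes the factors $1/q_a$. Using $\|Q_{(t,r)}-\hat Q_t\|\le\sigma_t$ and (\ref{round}), we get
\begin{equation}\label{kappa}
\E\sum_{l\ne j}\kappa_{lt}\le\E\frac{(\sigma_t+P^{-1/2})^2}{\sigma_t^2}\le4.
\end{equation}

To bound the primed terms, let $\Xi=\sum_{l\ne j}\sum_t(\kappa'_{lt}/4-\kappa_{lt})$. Let $\E_0$ denote expectation under the product of the marginal laws of $\tilde U$ and $\Gamma$. Under this product law, condition on $\Gamma$ and on the records of file $l$ before slot $t$. By (S), $\kappa_{lt}$ and $\kappa'_{lt}$ then have the same mean $\nu$. Both lie in $[0,1]$. By Cauchy--Schwarz and convexity, the conditional mean of $\exp(\kappa'_{lt}/4-\kappa_{lt})$ is at most
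\[
\sqrt{\big(1+(e^{1/2}-1)\nu\big)\big(1-(1-e^{-2})\nu\big)}\le1.
\]
Records of different files are independent, so $\E_0e^{\Xi}\le1$. The variational formula for relative entropy now gives
\[
\E\,\Xi\le I(\tilde U;\Gamma)+\log\E_0e^{\Xi}\le c\lambda^2T.
\]
Put $L_t(\sigma)=\sum_{l\ne j}z_{rt}(l,\sigma)$. Combining this bound with (\ref{tri}) and (\ref{kappa}), we obtain $\sum_t\E L_t(\sigma_t)\le c\lambda^2T$.

Next we remove the dependence between $\sigma_t$ and $L_t$. For fixed $\sigma$, $L_t(\sigma)$ is a sum of independent variables in $[0,1]$. Writing $\Lambda_t(\sigma)$ for its mean, we have $\E\exp(\Lambda_t(\sigma)/2-L_t(\sigma))\le1$. Summing over $\sigma\in\Sigma$ and applying Jensen's inequality yields
\[
\E\big[\Lambda_t(\sigma_t)/2-L_t(\sigma_t)\big]\le\log|\Sigma|.
\]
Therefore $\sum_t\E\Lambda_t(\sigma_t)\le c\lambda^2T$.

Return now to the random configuration. There $\tau_{rt}$ is independent of the powers of the files $l\ne j$. It equals one of two variables, each distributed as $\sigma_t$. Hence
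\[
\E N_{rt}\le1+\E\Lambda_t(\tau_{rt})\le1+2\E\Lambda_t(\sigma_t),
\]
which proves (\ref{load}).

\subsection{Averaging over the requests}\label{combine}

Let $\cJ$ be a set of files with total probability $\mu$ and largest probability $f>0$. For $k>0$, define for slot $t$
\begin{equation}\label{Psi}
\Psi_t=\max\sum_{r:\ d_r\in\cJ,\ N_r\le k}z_r(d_r,\tau_r),
\end{equation}
where the maximum is over all configurations. Sum (\ref{signal}) over $j\in\cJ$. In each slot, the users with load at most $k$ contribute at most $\Psi_t$. By (\ref{load}) and Markov's inequality, each user in the sum has load above $k$ in at most $c\lambda^2T/k$ slots on average.

Now average over the state. Lemma~\ref{lem2} bounds $\E\Psi_t$. The terms containing $1/P$, and the extra terms in (\ref{fano}), add at most $c\lambda^{3/2}nT/m$ in total. Here we use $M\le m$, $T\ge m$ and
\[
\E[\log(1+G_r);\,G_r>P]\le\rho\log(1+P)/P.
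\]
It follows that
\[
\frac1{nT}\,\E\sum_{r:\,d_r\in\cJ}B_r\le c\lambda^{3/2}\Big(\lambda\sqrt{kMf}+\frac{\lambda^2\mu}k+\frac1m\Big).
\]
With $k=(\lambda\mu)^{2/3}(Mf)^{-1/3}$, each of the first two terms equals $\lambda^{4/3}(\mu Mf)^{1/3}$. Since $z_r\le1$, the two terms may instead be replaced by $\mu$. Thus
\begin{equation}\label{group}
\frac1{nT}\,\E\!\sum_{r:\,d_r\in\cJ}\!B_r\le c\lambda^3\Big(\min\{\mu,(\mu Mf)^{1/3}\}+\frac1m\Big).
\end{equation}
Apply this to the sets $\{j:J\le j<2J\}$ for $J=1,2,4,\dots$. There are $O(\lambda)$ of them, and each has $f=f_J$ and $\mu\le Jf_J$. Since $\Phi\ge\Phi_1=f_1\ge1/m$, the first part of the theorem follows.

\subsection{Caches and clusters}\label{clusters}

We turn to the \emph{second part}. Put
\begin{gather*}
b=\min\{M,J\},\qquad K=\lfloor J/b\rfloor,\qquad\mu=Kbf_J/2,\\
R=\min\{1,(\mu K)^{-1/3}\},\qquad D=\sqrt{2RK}.
\end{gather*}
Then $Jf_J/4\le\mu\le Jf_J/2\le1/2$ and $1\le RK\le K\le J\le n/32$. If $R<1$, then $K>1$, so $b=M$ and $K\le J/M$. In either case
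\begin{equation}\label{muR}
\mu R\ge\Phi_J/4.
\end{equation}
Moreover, $R<1$ implies $1<\mu K\le J^2f_J/(2M)$. Hence $R=1$ whenever $J^2f_J\le M$.

Divide the $Kb$ most popular files into $K$ bundles of $b$ files. With probability $1/2$ a user caches a uniformly random bundle and becomes a \emph{sender}. Otherwise it caches nothing. A user with an empty cache who requests a file $j\le Kb$ becomes a \emph{receiver} with probability $f_J/f_j$. The \emph{type} of a sender or receiver is the bundle that it holds or requests from.

The numbers of senders and receivers of a given type are binomial. Their means are $n/(2K)$ and $\mu n/K$, both at least $16$. By Chebyshev's inequality, with probability at least $1/2$ both numbers reach half their means. For each such type keep exactly $u=\lceil n/(4K)\rceil$ senders and $v=\lceil\mu n/(2K)\rceil$ receivers, without regard to position. All other users stay idle. At least $\mu n/4$ receivers are kept on average. From now on we condition on the kept users.

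Cut the square into $\lceil\sqrt{n/(RK)}\,\rceil^2$ equal clusters. Each has diameter at most $D$ and contains a given user with probability $p\in[RK/(4n),RK/n]$. Note that $up\le R/2$ and $vp\le\mu R$. A sender and a receiver of the same type are \emph{linked} in a slot if they are the only kept users of that type in a common cluster. A receiver is linked with probability
\begin{equation}\label{linked}
up(1-p)^{u+v-2}\ge up/4\ge R/64.
\end{equation}

For a sender $s$ and a receiver $r$, let $\mathcal E_{rs}$ be the event that both are linked, but not to each other. Given their positions, a union bound over their two partners shows that it has probability at most $(up)(vp)\le\mu R^2$. With or without the cutoff, $\E\min\{1,g_{rs}\}\le cD^2/n$. Therefore
\begin{equation}\label{collide}
\E\big[\min\{1,g_{rs}\};\,\mathcal E_{rs}\big]\le c\,\mu KR^3/n\le c/n.
\end{equation}

All transmissions use binary antipodal symbols. Given the gains, interference is then Gaussian, independent across slots and independent of the bits sent. Suppose that the received signal power is bounded below, and the interference power above, by constants. Coherent hard decisions then give a binary symmetric channel with crossover probability bounded away from $1/2$. Such a channel supports a constant rate with vanishing error.

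\subsection{The static network}

Here $R=1$. Retain each link independently with probability $\vartheta$. By (\ref{linked}), a receiver has a retained link with probability at least $\vartheta/64$. By (\ref{collide}) and Markov's inequality, the probability that it has one and also suffers interference of power at least $1$ is at most $c\vartheta^2$. Choose $\vartheta$ to be a small constant. Then each receiver, with constant probability, has a link of gain at least $1$ and interference power below $1$. The throughput is at least $c\mu n$, and (\ref{muR}) finishes this case.

\subsection{The mobile network}

The scheme has two phases. In the first, of length $T_1$, all links transmit at full power. The segment of a receiver is encoded into one codeword, which every sender of its type can compute. Whichever sender is linked to the receiver sends the next bit. In the second phase, each sender $s$ tells each receiver $r$ which bits it sent in the slots where $\mathcal E_{rs}$ occurred and $g_{rs}>0$. Because of the cutoff, (\ref{collide}) bounds the probability of such a slot by $c/n$.

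For the second phase, cut the square into $\lceil\sqrt n\,\rceil^2$ equal small squares, whose side lies in $[1/2,1]$. Sender $s$ transmits to $r$, with power $(1+D)^{-\alpha}$, when they are the only two users in a small square. This has probability at least
\[
\frac1{4n}\Big(1-\frac1n\Big)^{n-2}\ge\frac1{12n}.
\]
Since $D\ge\sqrt2$, the received power is at least $(1+\sqrt2)^{-\alpha}$. Each small square holds at most one transmitter and $\alpha>2$, so the interference power is bounded by a constant. Every pair therefore obtains a rate of at least $c/n$, and a second phase of length $O(T_1)$ suffices.

More precisely, let $T_1\to\infty$. By the ergodic theorem, with probability tending to one, all the slot counts above satisfy the stated bounds on their means to within a factor of two. In the remaining states we deliver nothing. A sender encodes the bits that came from different files separately, so no symbol mixes files. Padding each such list by $\lceil T_1/(nM)\rceil$ bits makes all code lengths tend to infinity and changes only the constants.

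After decoding the second phase, a receiver knows every interfering bit in the slots where it was linked. It knows the fading, so it subtracts this interference and decodes its own codeword. By (\ref{linked}), each kept receiver obtains rate $cR$. The throughput is at least $c\mu nR$, and (\ref{muR}) completes the proof.

\section{Proofs of Theorems 2 and 3}\label{app2}

For $0\le\gamma<1$ we have $m^{1-\gamma}\le\sum_{j\le m}j^{-\gamma}\le m^{1-\gamma}/(1-\gamma)$. With $x=J/m$, this gives
\begin{equation}\label{zipf}
(1-\gamma)x^{-\gamma}\le mf_J\le x^{-\gamma}.
\end{equation}
In particular, $n\ge32m/(1-\gamma)$ implies $nf_J\ge32$ for all $J$. Up to constant factors,
\[
\Phi_J\asymp\min\Big\{x^{1-\gamma},\ \Big(\frac Mm\,x^{1-2\gamma}\Big)^{1/3}\Big\}.
\]
Both terms equal $(M/m)^\eta$ at $x_0=(M/m)^{1/(2-\gamma)}$.

If $\gamma\ge1/2$, the first term increases with $x$ and the second does not. Hence $\Phi\le c(M/m)^\eta$. Since $x_0m\ge1$, the integer $J=\lfloor x_0m\rfloor$ is at least $x_0m/2$. It satisfies $\Phi_J\ge c(M/m)^\eta$ and $J^2f_J\le mx_0^{2-\gamma}=M$. Theorem~\ref{thm2} now follows from Theorem~\ref{thm1}.

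If $\gamma<1/2$, both terms increase with $x$. Hence $\Phi\asymp\Phi_m\asymp(M/m)^{1/3}$, and Theorem~\ref{thm3} follows in the same way.

\section{Proof of Theorem 4}\label{app3}

Choose $\delta'>0$ with $(\delta')^{1-\gamma}/(1-\gamma)=\delta/2$. By (\ref{zipf}), the files of rank at most $\delta'm$ have total probability at most $\delta/2$. Every other file has probability at most $c/m$. Let $\cJ$ be the set of these other files. On average, at least $\delta n/2$ users request from $\cJ$ and obtain rate at least $R$. The first part follows from (\ref{group}).

For the second part, take $J=m$ in Appendix~\ref{clusters}. Then $\mu\ge(1-\gamma)/4$, and each kept receiver obtains a rate of at least $c(M/m)^{1/3}$.

\section{Some preliminary lemmas}\label{app4}

The quantities $P$, $\lambda$ and $\Sigma$ are those of Appendix~\ref{app1}. The first lemma finds a scale $\sigma$ at which interference is cheap to describe and below which it acts like noise. Its constants do not depend on the dimensions of the vectors.

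\begin{lemma}\label{lem1}
Let $Q$ be a complex random vector with finitely many values and $\|Q\|^2\le P$. There is a map $Q\mapsto(\hat Q,\sigma)$ with $\sigma\in\Sigma$, determined by the law of $Q$, with the following properties.
\begin{itemize}
\item[i)] $\|Q-\hat Q\|\le\sigma$ and $H(\hat Q,\sigma)\le c\lambda^2$.
\item[ii)] Let $S$ be any finitely valued vector, jointly distributed with $Q$, with $\|S\|^2\le4P$. Let $\xi,\zeta,Z$ have i.i.d.\ $\CN(0,1)$ entries independent of $(S,Q)$. Put $V=\zeta^{\mathsf T}Q+Z$ and $Y=\xi^{\mathsf T}S+V$. Then
\begin{multline*}
h(Y|\xi,\zeta)-h(V|\zeta)\\
\le c\lambda^{3/2}\Big(\E\min\Big\{1,\frac{\|S\|^2}{\sigma^2}\Big\}+\frac1P\Big).
\end{multline*}
\end{itemize}
\end{lemma}

\begin{IEEEproof}
We partition the support of $Q$ greedily. Consider the closed balls centered at support points with radius $2^i\in\Sigma$. Choose one that maximizes $P^{-4i}$ times the probability of its uncovered part. That part is the next \emph{cell}, and on it we let $\hat Q$ and $\sigma$ be the center and radius of the ball.

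A ball of radius $P$ contains the whole support. Each cell therefore takes at least a fraction $q=P^{-4\log_2P}$ of the remaining probability. The index of the cell containing $Q$ has mean at most $1/q$, so its entropy is at most $1+\log(1/q)\le c\lambda^2$. This proves (i). The greedy choice also shows that, for a cell $B$ of radius $\sigma\ge2$ and any support point $y$,
\begin{equation}\label{spread}
\Pr[Q\in B,\ \|Q-y\|\le\sigma/2]\le P^{-4}\Pr[B].
\end{equation}

For (ii), let $\varphi_w$ be the $\CN(0,w)$ density and put $w=\|S\|^2$. Given $\zeta$ alone, $V$ and $Y$ have the densities
\[
p_V(y)=\E\varphi_1(y-\zeta^{\mathsf T}Q),\quad
p_Y(y)=\E\varphi_{1+w}(y-\zeta^{\mathsf T}Q),
\]
where the expectations are over $(S,Q)$. For a cell $B$, let $\mathcal E_B=\{Q\in B,\ w\le\sigma^2\}$ and
\[
\psi_B(y)=\E\big[(\varphi_{1+w}-\varphi_1)(y-\zeta^{\mathsf T}Q);\,\mathcal E_B\big].
\]
Then $\|p_Y-p_V\|_1\le2\Pr[w>\sigma^2]+\sum_B\|\psi_B\|_1$.

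Let $(w',Q')$ be an independent copy of $(w,Q)$, with corresponding event $\mathcal E'_B$. Put $u=2+\|Q-Q'\|^2$. For fixed $Q$, $Q'$ and $a,b>0$,
\begin{multline*}
\E_\zeta\int\varphi_a(y-\zeta^{\mathsf T}Q)\,\varphi_b(y-\zeta^{\mathsf T}Q')\,dy\\
=\frac1{\pi(a+b+\|Q-Q'\|^2)}.
\end{multline*}
Hence $\pi\E_\zeta\|\psi_B\|_2^2$ is the expectation, over $\mathcal E_B\cap\mathcal E'_B$, of
\[
\frac1u-\frac1{u+w}-\frac1{u+w'}+\frac1{u+w+w'}\le\min\Big\{1,\frac{2ww'}{u^3}\Big\}.
\]
If $\sigma=1$ or $\|Q-Q'\|>\sigma/2$, then $u\ge\sigma^2/4$. The remaining pairs are controlled by (\ref{spread}). Thus
\[
\pi\E_\zeta\|\psi_B\|_2^2\le\frac{128\,(\E[w;\mathcal E_B])^2}{\sigma^6}+\frac{\Pr[B]^2}{P^4}.
\]

Given $(S,Q)$ in $\mathcal E_B$, both $V-\zeta^{\mathsf T}\hat Q$ and $Y-\zeta^{\mathsf T}\hat Q$ are centered complex Gaussians of variance at most $3\sigma^2$. So the mean integral of $|\psi_B|$ outside the disc $|y-\zeta^{\mathsf T}\hat Q|^2\le3\lambda\sigma^2$ is at most $2\Pr[B]/P$. Inside the disc we use Cauchy--Schwarz, and obtain
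\[
\E_\zeta\|\psi_B\|_1\le\sqrt{3\lambda}\Big(\frac{12\,\E[w;\mathcal E_B]}{\sigma^2}+\frac{\sigma\Pr[B]}{P^2}\Big)+\frac{2\Pr[B]}P.
\]
Summing over the cells and using $\sigma\le P$ gives
\begin{equation}\label{tv}
\E_\zeta\|p_Y-p_V\|_1\le c\sqrt\lambda\Big(\E\min\Big\{1,\frac w{\sigma^2}\Big\}+\frac1P\Big).
\end{equation}

To pass to entropies, let $F=-\log((1-1/P)p_V+\varphi_{P^2}/P)$ and $A=\log(\pi P^3)$. Then $0\le F(y)\le A+|y|^2/P^2$. Since $e^{-F}$ is a density,
\begin{align*}
h(Y|\zeta)&\le\E_\zeta\!\int p_Y\min\{F,A\}+\frac{\E|Y|^2}{P^2}\\
&\le\E_\zeta\!\int p_VF+A\,\E_\zeta\|p_Y-p_V\|_1+\frac6P.
\end{align*}
The first term is at most $h(V|\zeta)-\log(1-1/P)$. Part (ii) now follows from (\ref{tv}) and $h(Y|\xi,\zeta)\le h(Y|\zeta)$.
\end{IEEEproof}

\begin{lemma}\label{lem2}
Fix the ports and their gains $g_{ra}$ in slot $t$. Suppose that every file in $\cJ$ has probability at most $f$. Then the maximum in (\ref{Psi}), averaged over the requests, satisfies $\E\Psi_t\le c\lambda n\sqrt{kMf}$.
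\end{lemma}

\begin{IEEEproof}
For a configuration and a port $a\in\cA_j$, put
\[
y_{ra}=\frac{g_{ra}\Pi_a}{\max\{\tau_r^2,\sum_{b\in\cA_j}g_{rb}\Pi_b\}}.
\]
Then $z_r(j,\tau_r)=\sum_{a\in\cA_j}y_{ra}$ and $N_r=\sum_ay_{ra}$.

Fix a set $\cR$ of $\ell\ge1$ users, and ignore the levels of the others. Call a configuration admissible if $N_r\le k$ for all $r\in\cR$. The maxima below are over admissible configurations. Each port belongs to exactly one file, so
\begin{equation}\label{shtarkov}
\sum_{(j_r)}\max\prod_{r\in\cR}z_r(j_r,\tau_r)\le\sum_{(a_r)}\max\prod_{r\in\cR}y_{ra_r}.
\end{equation}
The sums run over all assignments of files, and of ports, to $\cR$.

Given $(a_r)$, switch off every port that does not occur in it. This raises no load and lowers no $y_{ra_r}$. Each maximum on the right is therefore attained by a configuration with at most $\ell$ nonzero powers. The number of such configurations is at most
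\[
|\Sigma|^\ell\sum_{i\le\ell}\binom{nM}i(c\lambda)^i\le\Big(\frac{c\lambda^2nM}{\ell}\Big)^\ell.
\]
Bound each maximum by the sum over the admissible ones among them, and exchange the two sums. Each configuration then contributes $\prod_{r\in\cR}N_r\le k^\ell$. So (\ref{shtarkov}) is at most $(c\lambda^2knM/\ell)^\ell$.

For $\beta\in(0,1]$, let $L_\beta$ be the largest number of users that have $d_r\in\cJ$, $N_r\le k$ and $z_r(d_r,\tau_r)\ge\beta$ in a single configuration. A request pattern on $\cR$ that allows all its users to do so contributes at least $\beta^\ell$ to (\ref{shtarkov}). It has probability at most $f^\ell$. A union bound over $\cR$ gives
\[
\Pr[L_\beta\ge\ell]\le\binom n\ell\Big(\frac{c\lambda^2knMf}{\beta\ell}\Big)^\ell\le\Big(\frac{\ell_0}\ell\Big)^{2\ell},
\]
where $\ell_0=c\lambda n\sqrt{kMf/\beta}$. Hence
\[
\E L_\beta\le\sum_{\ell\ge1}\min\{1,\ell_0^2/\ell^2\}\le2\ell_0.
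\]
Since $\Psi_t\le\int_0^1L_\beta\,d\beta$, the lemma follows.
\end{IEEEproof}

\end{document}
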